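\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}_K}
\newcommand{\cS}{\mathcal{S}^*}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Em}{\mathcal{E}_m^*}
\newcommand{\Rzo}{R_{0\text{-}1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Fast-Rate Preservation for\\ Elite-Driven Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

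\begin{document}
\maketitle

\begin{abstract}
Elite-driven support vector machines (EDSVMs) shrink selected slack variables toward values supplied by a benchmark. The main theorem of Jafari Jozani and Moeinianfar states that an accurate benchmark does not spoil the rate $n^{-q/(q+1)}$ delivered by a localized analysis of the ordinary SVM. Their argument rests on the local Rademacher theorem, and through it on Talagrand's inequality and peeling. We prove the theorem in about a page from convexity, symmetrization and Markov's inequality, with a stronger conclusion. We also prove the underlying finite-sample oracle inequality, replacing Talagrand's inequality by a one-paragraph induction. Two examples, not needed for the proofs, show how the baseline hypothesis has to be read and why one constant in the original oracle inequality cannot be universal.
\end{abstract}

\section{Introduction}

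A support vector machine \citep{cortes1995} balances the norm of a decision function against the slacks of the training points. \citet{jm2026}, henceforth JM, add a penalty that pulls the slacks of $m$ elite observations toward benchmark values. With the hinge loss the method is called C-EDSVM. The statistical price of the penalty is measured by $\Em$, the mean squared error of the benchmark slacks.

Their analysis culminates in a fast-rate preservation theorem (JM, Theorem~5.21). If the localized analysis of the benchmark-free problem gives the rate $a_n=n^{-q/(q+1)}$, and if $m\Em/n=o(a_n)$, then C-EDSVM has excess classification risk of order $a_n$. JM bound the norm of the estimator by Hoeffding's inequality, derive a localized oracle inequality (their Theorem~5.7) from Theorem~3.3 of \citet{bbm2005}, and compare the function classes with and without the benchmark. Most of the work is inside the cited theorem.

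Our proof needs no concentration inequality. By convexity, only one level of the excess risk matters. At that level, the fixed-point condition of JM and Markov's inequality bound the failure probability by $1/(4A)$, where $A$ is the Bernstein constant. The function classes grow with $n$, and this forces $A\to\infty$ unless the model consists of an intercept alone.

\medskip
\noindent\textit{Positioning relative to related work.}
The estimator, the statements and the basic inequality of Lemma~\ref{lem:basic} are due to JM, and we know of no other proof of their theorem. Moving along the segment from the comparator to the estimator, in place of peeling, is an idea of \citet{vdg2007}; see \citet{cll2018} and \citet{chinot2019} for Lipschitz losses. \citet[Section~4]{bm2006} point out that Talagrand's inequality usually improves only the dependence on the confidence level. Hinge-loss variance constants that grow with the radius appear in \citet{bbm2008}. What we add is that, under the conditions of JM, this growth makes Markov's inequality sufficient even for a constant independent of the confidence level.

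The exponential bound in Section~\ref{sec:finite} is a weak form of the inequality of \citet{talagrand1996} and \citet{bousquet2002}. Existing routes to such bounds include the entropy method \citep{ledoux1996,massart2000}, reduction to concentration on the cube \citep{panchenko2003} and infimum convolution \citep{samson2007}. The offset approach of \citet{krv2022} uses an exponential Efron--Stein inequality. Our argument modifies the classical martingale method \citep{mcdiarmid1989} by doubling the coordinates not yet revealed. We have not seen this proof elsewhere.

\medskip
\noindent\textit{Contributions.}
\begin{enumerate}[(i)]
\item We prove the rate-preservation theorem for every $q>0$ without concentration, peeling or a preliminary norm bound (Theorem~\ref{thm:main}). JM state the baseline hypothesis partly in words. We give it the meaning it has in their proof, and show that the theorem is false for $q>1$ under the weaker reading that only the error of the SVM is controlled (Proposition~\ref{prop:reading}).
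\item We give a self-contained proof of the localized oracle inequality, with explicit constants (Theorem~\ref{thm:local}). Its confidence term carries the Bernstein constant and the loss bound of the comparator. JM claim a universal constant there, which is impossible (Section~\ref{sec:constant}).
\end{enumerate}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:finite} treats finite samples, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:discussion} concludes.

\section{Background on Elite-Driven SVMs}
\label{sec:background}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ with law $P$ on $\cX\times\{-1,1\}$, where $\cX\subset\RR^p$ is compact, and let $P_n$ be the empirical measure. Let $K$ be a continuous kernel with $K(x,x)\le\kappa^2$ and RKHS $\cH$. For a fixed $M_0>0$, put
\[
\cF=\{f=\beta+h:\ |\beta|\le M_0,\ h\in\cH\},\qquad
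\cF(\Lambda)=\{\beta+h\in\cF:\ \|h\|_K\le\Lambda\}.
\]
These classes are separable in the uniform norm, so all suprema below reduce to countable ones. Write $\ell_f(x,y)=(1-yf(x))_+$ and $R_\phi(f)=P\ell_f$. The comparator $f^*=\beta^*+h^*\in\cF$ minimizes $R_\phi$ over $\RR+\cH$. In particular $R_\phi(f^*)\le R_\phi(0)=1$. The excess loss is $g_f=\ell_f-\ell_{f^*}$.

The elite set $\cS\subset\{1,\dots,n\}$, of size $m$, and the benchmark slacks $\xi_i^*$ may depend on the sample in any way. Given $C>0$ and $\omega\in(0,1]$, the estimator $\hat f=\hat\beta+\hat h$ and its slacks $\hat\xi_i$ solve
\begin{equation}
\label{eq:primal}
\min_{f\in\cF,\ \xi_i\ge\ell_f(Z_i)}\
\frac12\|h\|_K^2+C\Big[\omega\sum_{i=1}^n\xi_i+(1-\omega)\sum_{i\in\cS}(\xi_i-\xi_i^*)^2\Big].
\end{equation}
JM leave the intercept free and assume that the solution has $|\hat\beta|\le M_0$. Such a solution also solves \eqref{eq:primal}. Set
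\[
m\Em=\sum_{i\in\cS}\big(\ell_{f^*}(Z_i)-\xi_i^*\big)^2,\qquad
\lambda=\frac1{2Cn\omega},\qquad
\eps=\lambda\|h^*\|_K^2+\frac{1-\omega}{\omega}\,\frac{m\Em}{n}.
\]

For a nonrandom radius $\Lambda\ge\|h^*\|_K$ and independent random signs $\sigma_i$, define
\begin{gather*}
\cG(r)=\{g_f: f\in\cF(\Lambda),\ Pg_f\le r\},\\
W(r)=\sup_{g\in\cG(r)}(P-P_n)g,\qquad
\Psi_n(r)=\E\sup_{g\in\cG(r)}\Big|\frac1n\sum_{i=1}^n\sigma_ig(Z_i)\Big|.
\end{gather*}
The localized analysis of JM is based on a Bernstein condition and a fixed-point condition:
\begin{align}
Pg_f^2&\le A\,Pg_f &&\text{for all } f\in\cF(\Lambda), \tag{B}\label{eq:B}\\
\Psi_n(r)&\le \frac{r}{16A} &&\text{for all } r\ge r_n^*. \tag{F}\label{eq:F}
\end{align}
Since $(Pg_f)^2\le Pg_f^2$, condition \eqref{eq:B} implies
\begin{equation}
\label{eq:PgA}
Pg_f\le A\qquad\text{for all } f\in\cF(\Lambda).
\end{equation}

We use three elementary facts. The first is symmetrization:
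\begin{equation}
\label{eq:sym}
\E W(r)\le2\Psi_n(r).
\end{equation}
To obtain it, replace $P$ by an independent copy of $P_n$ using Jensen's inequality, insert random signs, and split the supremum. Second, if $\cG(r)$ lies in a $d$-dimensional subspace of $L^2(P)$, then Cauchy--Schwarz in an orthonormal basis gives
\begin{equation}
\label{eq:dim}
\Psi_n(r)\le\Big(\frac dn\sup_{g\in\cG(r)}Pg^2\Big)^{1/2}.
\end{equation}
Third, let $\Rzo(f)$ be the misclassification probability, and let $R^*$ and $R_\phi^*$ be the infima of $\Rzo$ and $R_\phi$ over measurable functions. Then \citep{zhang2004}
\begin{equation}
\label{eq:zhang}
\Rzo(f)-R^*\le R_\phi(f)-R_\phi^*.
\end{equation}
Indeed, let $\eta(x)=P(Y=1\mid X=x)$. A wrong sign at $x$ costs $|2\eta(x)-1|$ in classification risk, and it raises the conditional hinge risk from its minimum $1-|2\eta(x)-1|$ to at least $1$.

\section{Generalization Analysis: Rate Preservation}
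\label{sec:main}

\subsection{A benchmark-dependent basic inequality}

\begin{lemma}[Basic inequality]
\label{lem:basic}
$P_ng_{\hat f}+\lambda\|\hat h\|_K^2\le\eps$.
\end{lemma}

\begin{proof}
Divide the objective in \eqref{eq:primal} by $Cn\omega$. At the solution it is at least $\lambda\|\hat h\|_K^2+P_n\ell_{\hat f}$. At $f^*$, with slacks $\ell_{f^*}(Z_i)$, it equals $P_n\ell_{f^*}+\eps$.
\end{proof}

\subsection{Localization at a single level}

\begin{lemma}[One level suffices]
\label{lem:level}
Let $0<r\le\lambda\Lambda^2$. If $\eps\le r/2$ and $W(r)<r/2$, then $Pg_{\hat f}+\lambda\|\hat h\|_K^2\le r$.
\end{lemma}

\begin{proof}
Let $J(f)=Pg_f+\lambda\|h\|_K^2$ and $J_n(f)=P_ng_f+\lambda\|h\|_K^2$. The convex function $J_n$ is at most $\eps\le r/2$ at $f^*$ and at $\hat f$, hence on the segment between them. Also $J(f^*)\le r/2$. If $J(\hat f)>r$, then some $f$ on the segment has $J(f)=r$. Both terms of $J(f)$ are nonnegative, so $g_f\in\cG(r)$. Therefore $W(r)\ge J(f)-J_n(f)\ge r/2$, a contradiction.
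\end{proof}

\subsection{Fast-rate preservation}

Fix $q>0$ and let $a_n=n^{-q/(q+1)}$. In JM, $q$ is the exponent in the Tsybakov condition
\begin{equation}
\label{eq:tsy}
P\big(0<|2\eta(X)-1|\le t\big)\le C_qt^q,\qquad t>0.
\end{equation}
That condition motivates the rate, but the proof does not use it.

\begin{assumption}[Tuning]
\label{ass:tuning}
We have $\|h^*\|_K\le B$ for some $B>0$, $R_\phi(f^*)>0$, $\omega\in[\omega_{\min},1]$ with $\omega_{\min}>0$, and $C=C_n\asymp B^2R_\phi(f^*)^{-1}n^{-1/(q+1)}$. Let $c_0>0$ be the lower constant in $\asymp$.
\end{assumption}

\begin{assumption}[The benchmark-free localized analysis yields $a_n$]
\label{ass:base}
For some radii $\Lambda_n\to\infty$ and constants $A_n>0$, conditions \eqref{eq:B} and \eqref{eq:F} hold for all large $n$ with $r_n^*\le c_1a_n$.
\end{assumption}

Assumption~\ref{ass:base} is the baseline hypothesis as JM use it. Their proof invokes their Corollary~5.11, which assumes \eqref{eq:B} and \eqref{eq:F}, and takes the benchmark-free fixed point to be $O(a_n)$ by hypothesis. Their radii are of order $a_n^{-1/2}$, whereas we allow any diverging sequence.

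\begin{theorem}[Fast-rate preservation]
\label{thm:main}
Let Assumptions~\ref{ass:tuning} and~\ref{ass:base} hold. Suppose that $R_\phi(f^*)=R_\phi^*$ and $m\Em/n=o_{\PP}(a_n)$. Then, with $M=\max\{c_1,\,2/(c_0\omega_{\min})\}$,
\[
\PP\big\{\Rzo(\hat f)-R^*\le Ma_n\big\}\longrightarrow1 .
\]
\end{theorem}

\begin{proof}
Put $r=Ma_n$. The tuning gives $\lambda\asymp a_n$ and $\lambda\|h^*\|_K^2\le a_n/(2c_0\omega_{\min})\le r/4$. Hence $r\le\lambda\Lambda_n^2$ for large $n$, and $\PP(\eps\le r/2)\to1$. By Lemma~\ref{lem:level} and \eqref{eq:zhang}, it remains to show that $\PP\{W(r)\ge r/2\}\to0$. We have $W(r)\ge0$ because $0\in\cG(r)$. So Markov's inequality, \eqref{eq:sym} and \eqref{eq:F} give
\begin{equation}
\label{eq:markov}
\PP\{W(r)\ge r/2\}\le\frac{4\Psi_n(r)}{r}\le\frac1{4A_n}.
\end{equation}

Suppose that some unit vector $h\in\cH$ does not vanish almost surely. Choose its sign so that $c=\E(-Yh(X))_+>0$. Applying \eqref{eq:PgA} to $f=\Lambda_nh$ gives $A_n\ge c\Lambda_n-1\to\infty$, and we are done.

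Otherwise every $h\in\cH$ vanishes on the support of $X$. Then $g_f$ is a function of $Y$ alone and the radius plays no role, so \eqref{eq:B} holds with one fixed $A$. By \eqref{eq:dim} with $d=2$, we get $\Psi_n(r)/r\le\sqrt{2A/(nr)}\to0$, and the first inequality in \eqref{eq:markov} finishes the proof.
\end{proof}

\noindent\textbf{Statistical interpretation.}
JM assert that, for each $\delta$ and all sufficiently large $n$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:jm}
\Rzo(\hat f)-R^*\le M\Big\{a_n+\frac{1-\omega}{\omega}\frac{m\Em}{n}+\frac{\log(4/\delta)}{n}\Big\}
\end{equation}
for some constant $M$, and hence that the excess risk is $O_{\PP}(a_n)$. Theorem~\ref{thm:main} gives this without the last two terms, and with an explicit $M$ that depends on neither $\delta$ nor $A_n$. The proof also shows that $\|\hat h\|_K^2\le r/\lambda=O(1)$ with probability tending to one.

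\begin{remark}[Growth of the Bernstein constant]
The divergence of $A_n$ is compatible with Assumption~\ref{ass:base}. Let $\cX$ be finite with positive masses, let $K$ be the identity matrix, and let $\eta$ avoid $\{0,\frac12,1\}$. Then $Pg_f\gtrsim\|f-f^*\|_\infty\ge\|g_f\|_\infty$. So \eqref{eq:B} holds with $A_n=O(\Lambda_n)$, and \eqref{eq:dim} gives $\Psi_n(r)=O(r/\sqrt n)$. Thus \eqref{eq:F} eventually holds for all $r$ whenever $\Lambda_n=o(\sqrt n)$, as is the case for $\Lambda_n\asymp a_n^{-1/2}$.
\end{remark}

\section{Generalization Analysis: Finite Samples}
\label{sec:finite}

The main theorem is now proved. For bounds valid at every $n$ and $\delta$, we replace \eqref{eq:markov} by an exponential estimate.

\subsection{An exponential bound for suprema}

\begin{lemma}[Exponential moment]
\label{lem:exp}
Let $\mathcal U$ be a countable class of functions with $Pu=0$, $u\le\frac12$ and $Pu^2\le v$. Then $S=\sup_{u\in\mathcal U}\sum_{i=1}^nu(Z_i)$ satisfies $\log\E e^S\le nv+2\E S$.
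\end{lemma}

\begin{proof}
By monotone convergence we may take $\mathcal U$ finite. Put
\[
T_k=\E\Big[\max_u\Big\{\sum_{i\le k}u(Z_i)+2\sum_{i>k}u(Z_i)\Big\}\ \Big|\ Z_1,\dots,Z_k\Big].
\]
Since $T_n=S$ and $T_0=2\E S$, it suffices to prove $\E[e^{T_k}\mid Z_1,\dots,Z_{k-1}]\le e^{v+T_{k-1}}$. Fix $Z_1,\dots,Z_{k-1}$, and let $\E'$ average over $Z_{k+1},\dots,Z_n$. Let $\tau\in\mathcal U$ maximize $s_u=\sum_{i<k}u(Z_i)+2\sum_{i>k}u(Z_i)$, and define
\[
\bar u(z)=\E'\tau(z),\qquad \Delta(z)=\E'\max_u\{s_u-s_\tau+u(z)\}.
\]
Then $T_k=\E's_\tau+\Delta(Z_k)$ and $\bar u\le\Delta\le\frac12$. Also $P\bar u=0$, and $P\bar u^2\le v$ by Jensen's inequality. On $(-\infty,\frac12]$ the function $e^t$ is $2$-Lipschitz and at most $1+t+t^2$. Hence
\[
Pe^\Delta\le P\big[1+\bar u+\bar u^2+2(\Delta-\bar u)\big]\le1+v+2P\Delta\le e^{v+2P\Delta}.
\]
Finally, $s_u-s_\tau\le0$ gives $2P\Delta\le P\,\E'\max_u\{s_u-s_\tau+2u\}=T_{k-1}-\E's_\tau$.
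\end{proof}

\subsection{A localized Rademacher bound}

Let $B_\phi$ bound $\ell_{f^*}$, and let $m\bar{\mathcal E}_m$ be a nonrandom bound on $m\Em$. JM work with the radii
\[
\Lambda(\delta)^2=\|h^*\|_K^2+2Cn\omega\{R_\phi(f^*)+B_\phi t_\delta\}+2C(1-\omega)m\bar{\mathcal E}_m,
\qquad t_\delta=\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
Lemma~\ref{lem:basic} gives $\lambda\|\hat h\|_K^2\le\eps+P_n\ell_{f^*}$. By Hoeffding's inequality, with probability at least $1-\delta$,
\begin{equation}
\label{eq:radius}
P_n\ell_{f^*}\le R_\phi(f^*)+B_\phi t_\delta,\qquad\text{and therefore}\qquad \hat f\in\cF(\Lambda(\delta)).
\end{equation}

\begin{theorem}[Localized oracle inequality]
\label{thm:local}
Let $\delta\in(0,1)$, and let \eqref{eq:B} and \eqref{eq:F} hold with $\Lambda=\Lambda(\delta/2)$ and $A\ge1$. With probability at least $1-\delta$,
\[
R_\phi(\hat f)-R_\phi(f^*)\le r_n^*+\frac{\|h^*\|_K^2}{Cn\omega}+2\,\frac{1-\omega}{\omega}\frac{m\Em}{n}+16(4A+B_\phi)\frac{\log(4/\delta)}n .
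\]
\end{theorem}

\begin{proof}
Let $\theta=1/(8A+2B_\phi)$ and $\rho\ge r_n^*$. Our hypotheses give
\begin{equation}
\label{eq:three}
\Psi_n(\rho)\le\rho/16,\qquad\text{and}\qquad Pg\le A,\quad Pg^2\le A\rho\quad\text{for } g\in\cG(\rho).
\end{equation}
Since $g\ge-B_\phi$, the functions $u=\theta(Pg-g)$ satisfy Lemma~\ref{lem:exp} with $v=\theta\rho/8$. Here $S=n\theta W(\rho)$, and $\E S\le n\theta\rho/8$ by \eqref{eq:sym}. Thus $\log\E e^S\le3n\theta\rho/8$, and
\begin{equation}
\label{eq:tail}
\PP\{W(\rho)\ge\rho/2\}\le e^{-n\theta\rho/8}.
\end{equation}
Let $r=r_n^*+8\log(4/\delta)/(n\theta)$. Outside an event of probability at most $\delta/2+\sum_{k\ge1}(\delta/4)^k\le\delta$, we have $\hat f\in\cF(\Lambda)$ and $W(kr)<kr/2$ for all integers $k\ge1$. Choose $k$ with $(k-1)r\le Pg_{\hat f}\le kr$. By Lemma~\ref{lem:basic},
\[
Pg_{\hat f}\le\eps+W(kr)\le\eps+\tfrac12(Pg_{\hat f}+r),
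\]
so $Pg_{\hat f}\le r+2\eps$.
\end{proof}

\noindent\textbf{Statistical interpretation.}
When $R_\phi(f^*)=R_\phi^*$, inequality \eqref{eq:zhang} gives the same bound for $\Rzo(\hat f)-R^*$. Under Assumption~\ref{ass:tuning} and $r_n^*\le c_1a_n$, this is \eqref{eq:jm} at every sample size, with a constant that now involves $A$ and $B_\phi$.

\begin{remark}[$A\ge1$ is automatic]
The excess loss of $f=0$ is $V=\min\{1,Yf^*(X)\}$. From $R_\phi(f^*)\le R_\phi(2f^*)$ we get $\E V\ge\E\min\{1,2V\}\ge\E(2V-V^2)$, that is, $\E V\le\E V^2$. So \eqref{eq:B} forces $A\ge1$ unless $f^*=0$ almost surely. In that case, adding \eqref{eq:B} for the two small constant functions $f=\pm t$ gives $2t^2\le0$, which is absurd.
\end{remark}

\begin{remark}[Other forms of the baseline analysis]
Theorem~\ref{thm:main} does not hinge on the factor $A$ in \eqref{eq:F}. Let $r=Ma_n$, and replace Assumption~\ref{ass:base} by the following conditions on the bounded ball $\cF(\sqrt{r/\lambda})$: $\Psi_n(r)\le r/16$, and the Tsybakov-type variance bound $Pg_f^2\le c\,(Pg_f)^{q/(q+1)}$. For large $n$, \eqref{eq:three} holds with $\rho=r$ and $A=c\,r^{-1/(q+1)}$. The exponent in \eqref{eq:tail} is then of order $n^{1/(q+1)^2}$, and Lemma~\ref{lem:level} gives the same conclusion.
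\end{remark}

\subsection{The global bound}

For completeness we recover Theorem~5.3 of JM. The argument here is the standard one. Symmetrization and contraction \citep{lt1991,bm2002} give
\begin{equation}
\label{eq:global}
\E\sup_{f\in\cF(\Lambda)}(P-P_n)\ell_f\le\frac2n\,\E\sup_{f\in\cF(\Lambda)}\sum_{i=1}^n\sigma_if(X_i)\le\frac{2L}{\sqrt n},\qquad L=\kappa\Lambda+M_0.
\end{equation}
The losses lie in $[0,1+L]$. By the bounded-differences inequality \citep{mcdiarmid1989}, the first supremum exceeds its mean by more than $(1+L)t_{\delta/4}$ with probability at most $\delta/4$. Take $\Lambda=\Lambda(\delta/4)$, and combine this with Lemma~\ref{lem:basic} and with \eqref{eq:radius} at level $\delta/4$. With probability at least $1-\delta/2$,
\[
R_\phi(\hat f)-R_\phi(f^*)\le\eps+\frac{2L}{\sqrt n}+(1+L+B_\phi)\,t_{\delta/4}.
\]
This is their bound with $2$ in place of $4$.

\section{Examples}
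\label{sec:examples}

\subsection{The meaning of the baseline hypothesis}

One might read the baseline hypothesis of JM as saying only that the SVM ($\omega=1$) has excess classification risk $O_{\PP}(a_n)$. For $q<1$ the reading is immaterial, because Theorem~\ref{thm:main} then holds without Assumption~\ref{ass:base}. Indeed, with $r=Ma_n$ and $\Lambda=\sqrt{r/\lambda}$, Markov's inequality and \eqref{eq:global} give
\[
\PP\{W(r)\ge r/2\}\le\frac{4(\kappa\sqrt{r/\lambda}+M_0)}{r\sqrt n}\longrightarrow0 .
\]
For $q=1$ the same bound is $O(M^{-1/2})$ as $M\to\infty$, which gives the rate $O_{\PP}(a_n)$. For $q>1$ the weaker reading makes the theorem false.

\begin{proposition}[The error of the SVM alone is not enough]
\label{prop:reading}
Let $q>1$, $C_n=n^{-1/(q+1)}$ and $M_0=2$. There are $\cX$, $K$ and $P$ satisfying \eqref{eq:tsy}, with $f^*\equiv1$ and $R_\phi(f^*)=R_\phi^*>0$, for which the following holds. The SVM has excess classification risk $O_{\PP}(a_n)$, but C-EDSVM with $\omega=\frac12$ and suitable elite sets with $\Em=0$ does not.
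\end{proposition}

\begin{proof}
Let $\cX\subset\RR$ consist of a point $x_0$ and disjoint blocks $\{z_k,x_{k1},\dots,x_{k,2D_k}\}$, $k\ge1$, converging to $x_0$. For orthonormal vectors $e_k,e_{kj}$, let $K$ be the kernel of the continuous feature map
\[
\Phi(x_0)=0,\qquad \Phi(z_k)=8e_k/\sqrt k,\qquad \Phi(x_{kj})=\big(e_{kj}+(-1)^je_k\big)/\sqrt k .
\]
In terms of $t_k=h(z_k)/8$ and $v_{kj}=h(x_{kj})$, the norm is
\[
\|h\|_K^2=\sum_kk\Big[t_k^2+\sum_j\big(v_{kj}-(-1)^jt_k\big)^2\Big].
\]
The points $x_{kj}$ of block $k$ share mass $2^{-k}/20$ equally and have $\eta=\frac12$. The point $z_k$ has $\eta=1$ and mass $\pi_k\le\pi_{k-1}/2$, where $\pi_0=1/20$. The remaining mass, at least $9/10$, is at $x_0$, where $\eta=\frac34$. Then \eqref{eq:tsy} holds and $f^*\equiv1$ attains $R_\phi^*>0$. We choose $D_k$ and $\pi_k$ below.

Let \emph{fit $k$} be C-EDSVM with $\omega=\frac12$, whose elite observations are those at the $x_{kj}$ with $j$ odd, with $\xi_i^*=1-Y_i$. In Steps 1 and 2 we fix $\beta=1$, so that the objective separates over blocks. Step 3 justifies this.

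\smallskip
\noindent\textbf{Step 1: one block.}
Fix $k$ and $D=D_k$, and drop the index $k$. Let $N_j^\pm$ count the labels $\pm1$ at $x_j$, and put $S_j=N_j^+-N_j^-$ and $N_j=\min(N_j^+,N_j^-)$. Compare the optimum with the reference point that has $t=0$, hinge slacks, $v_j^0=0$ at elite sites, and $v_j^0=\operatorname{sign}(S_j)-1$ at the other sites. Let $L_j$ be the contribution of site $j$ to the bracket in \eqref{eq:primal} at the optimum, minus its contribution at the reference point. Optimality gives $C_n\sum_jL_j\le4kD$. On the other hand,
\[
L_j\ge\omega\min(|S_j|,N_j)\,|v_j-v_j^0|\quad\text{(non-elite)},\qquad
L_j\ge\tfrac12\big(N_jv_j^2-|S_j||v_j|\big)\quad\text{(elite)}.
\]
The first bound comes from the slopes of the hinge sum on either side of its minimizer. For the second, each observation contributes $(d+d^2)/2$, where $d=\hat\xi_i-\xi_i^*\ge-Y_iv_j$.

As $n\to\infty$, $N_j/n$ tends to a positive constant, and the $S_j/\sqrt n$ converge in law to independent nondegenerate centred normals. So each $L_j\ge-O_{\PP}(1)$, and hence each $L_j=O_{\PP}(1/C_n)$. This is $o_{\PP}(\sqrt n)$ because $q>1$. It follows that $v_j-v_j^0\to0$ in probability. The convergence is uniform in the masses $(\pi_l)$, since our bounds involve only the counts $N_j^\pm$.

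Let $N(z)$ count the observations at $z$. Minimizing over $t$ for given $v$ yields
\[
t=\max\{\bar t,\ \min(0,\bar t+\gamma)\},\qquad
\bar t=\frac{\sum_j(-1)^jv_j}{2D+1},\qquad
\gamma=\frac{8C_n\omega N(z)}{k(2D+1)}.
\]
The limit law of $(2D+1)\bar t$ is that of $\sigma_1+\dots+\sigma_{2D}$ for the SVM, and that of $\sigma_1+\dots+\sigma_D-D$ for fit $k$. By the law of large numbers we can choose $D_k\ge k$, and then $\nu_k$, such that for all $n\ge\nu_k$,
\[
\PP(\bar t>-\tfrac18)\ge1-2^{-k}\ \text{ for the SVM},\qquad
\PP(\bar t<-\tfrac14)\ge1-2^{-k}\ \text{ for fit }k.
\]
Finally choose increasing $n_k\ge\nu_k$ so large that $\pi_k:=ka_{n_k}\le\min(a_{\nu_k},\pi_{k-1}/2)$.

\smallskip
\noindent\textbf{Step 2: the risks.}
The fitted value at $z_k$ is $1+8t_k$. If $\pi_k>a_n$, then $n>\nu_k$, so the SVM misclassifies $z_k$ with probability at most $2^{-k}$. For fixed $k$ this probability tends to zero, since $\gamma\to\infty$ in probability. By dominated convergence, with probability tending to one the SVM is correct at every $z_k$ with $\pi_k>a_n$. Its excess risk is then at most $\sum_{k:\,\pi_k\le a_n}\pi_k\le2a_n$.

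For C-EDSVM, use fit $k$ when $n_k\le n<n_{k+1}$. At $n=n_k$, the identity $C_nna_n=1$ gives $\E\gamma=4/(2D_k+1)\to0$. So $t_k<-\frac18$ with probability tending to one as $k\to\infty$. The excess risk is then at least $\pi_k=ka_{n_k}$.

\smallskip
\noindent\textbf{Step 3: the intercept.}
Suppose that $\hat\beta\ne1$. Keep $\hat h$ fixed and move $\beta$ toward $1$ at unit speed. Use hinge slacks at $x_0$ and raise all other slacks at unit speed, which preserves feasibility. If $N_0^\pm$ count the labels at $x_0$, the derivative of the objective, divided by $C_n\omega$, is at most
\[
-\min(N_0^-,\,N_0^+-N_0^-)+(n-N_0^+-N_0^-)+2\sum_{i\in\cS}|\hat\xi_i-\xi_i^*| .
\]
The first two terms total at most $(-\frac9{40}+\frac1{10}+o_{\PP}(1))n$. The last is absent for the SVM. For fit $k$, comparison with $f^*$ gives $\sum_{\cS}(\hat\xi_i-\xi_i^*)^2\le2n$. The last term is therefore at most $2\sqrt{2nm}$, which is $o_{\PP}(n)$ because $\E m/n=2^{-k}/40$. So with probability tending to one the derivative would be negative, and on that event $\hat\beta=1$.
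\end{proof}

Step 3 does not use $M_0$, so the example works equally well with a free intercept.

\subsection{The constant in the confidence term}
\label{sec:constant}

Theorem~5.7 of JM bounds the excess hinge risk by $c\{r_n^*+\eps+\log(4/\delta)/n\}$ with $c$ universal. This cannot hold. Let $\cX$ be a single point, with $K=M_0=\omega=1$ and $C=n^{-2}$. Let $P(Y=1)=(1+w)/2$ for a fixed $w\in(0,\frac13]$, and take $\delta=e^{-nw^2}$, $\beta^*=1$ and $h^*=0$.

Then $\Lambda(\delta/2)\to0$, so eventually $|g_f|\le|f-1|\le3$ on the class. Also $Pg_f\ge w|f-1|$. Thus \eqref{eq:B} holds with $A=3/w$, and \eqref{eq:dim} gives \eqref{eq:F} with $r_n^*=O(n^{-1/2})$. The claimed bound therefore tends to $cw^2$.

By Cram\'er's theorem, the negative labels form a majority with probability $(1-w^2)^{n/2}e^{o(n)}$, which exceeds $\delta$ for large $n$. On that event $\hat f=-1$ and the excess hinge risk is $2w$. Hence $c\ge2/w=2A/3$, and the linear dependence on $A$ in Theorem~\ref{thm:local} is necessary.

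\section{Discussion and future work}
\label{sec:discussion}

The benchmark enters our upper bounds only through Lemma~\ref{lem:basic}. Theorem~\ref{thm:main} therefore holds for any nonnegative penalty added to the normalized SVM objective, convex or not, whose value at $f^*$ is $o_{\PP}(a_n)$.

The example in Proposition~\ref{prop:reading} puts positive mass on $\{\eta=\frac12\}$, which \eqref{eq:tsy} permits. We do not know whether Assumption~\ref{ass:base} can be dropped for $q>1$ when that set is null.

\end{document}
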